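# Conic Projection for Distributed Optimal Frequency Control: Time-Invariant Primal-Dual Dynamics with 1/k Convergence and Square-Root Tracking on Bounded Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected primal-dual dynamics suit inverter coordination because they are local, time-invariant and memoryless. With merely convex costs, however, they can oscillate forever. This paper replaces the usual projection by a projection onto a cone over the feasible set. For Lipschitz monotone problems on products of compact convex sets, the resulting flow has optimality gap $O(1/t)$. A constant-step version has last-iterate gap $O(1/k)$, the optimal order for first-order methods. It uses no counter, anchor point, averaging, regularization or network-wide computation. If the data drift at rate $\nu$, the same algorithm has gap $O(1/k+\sqrt\nu)$ at every step, without knowing $\nu$. We apply it to line-constrained frequency control in linearized lossless networks with bounded degrees, data, optimal angles and prices. The setpoints always respect moving capacity limits, and the per-bus dispatch error is $O(1/k+\sqrt\nu)$ independently of network size. No algorithm that learns remote data only through neighbor messages, sent at the same rate, has a better worst-case order. Frequency deviations and physical line overloads obey the same bound with network-dependent constants.

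**Index Terms.** Secondary frequency control, inverter-based resources, projected primal-dual dynamics, time-varying optimization, last-iterate convergence.

## I. Introduction

Inverter-based resources turn frequency control into a large optimization problem that never stops changing. The units are numerous, their costs are often linear, and their capacity follows the weather. A controller should therefore communicate only with neighbors, run without resets, and stay near the current optimum without strict convexity.

Primal-dual gradient dynamics are the usual starting point [2]–[4]. Wang and Chen [1] coordinate grid-forming (GFM) and grid-following (GFL) inverters with the globally projected form [5]

$$\dot z=\epsilon\,[\mathrm{Proj}_{\mathcal Z}(z-\alpha F(z))-z],\tag{1}$$

where $F$ is the primal-dual gradient of the Lagrangian. Their Theorem 2 asserts convergence for smooth convex programs under Slater's condition. They test moving capacity limits by simulation.

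That theorem is false as stated. Minimize $0$ over $x\in[-1,1]$ subject to $x=0$. Near the solution, (1) is the rotation $\dot x=-\epsilon\alpha\lambda$, $\dot\lambda=\epsilon\alpha x$. The proof fails in [1, Lemma 3], where $\langle F(z),z-z^*\rangle=0$ is taken to imply that $F(z)$ is a positive multiple of $F(z^*)$.

Such oscillations are classical, and each standard remedy gives something up.

- *Augmentation* [6] and the *extragradient method* [7] restore convergence. However, the last extragradient iterate has worst-case gap $\Theta(k^{-1/2})$, and the lower bound extends to a class of stationary linear methods [8], [9].
- *Averaging* [10] and *anchoring* [11], [12] reach the optimal order $1/k$ [13]. Their weights depend on elapsed time, so changing data call for restarts. The adaptive anchor of [14] replaces the counter by inner products over the whole state.
- *Regularization* gives tracking guarantees [15], [16], but for a biased solution. The unregularized bounds in [17] involve the drift of the optimizer, which can jump when costs are linear.

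**Table I.** Worst-case behavior on merely convex problems.

| Method | Fixed data | Data drift $\nu$ | Local and time-invariant |
|---|---|---|---|
| Global projection [1] | may not converge | no guarantee | yes |
| Extragradient [7]–[9] | $\Theta(k^{-1/2})$ | $\Omega(\nu^{1/3})$ (Remark 2) | yes |
| Averaging, anchoring [10]–[12], [14] | $O(1/k)$ | restarts needed | no |
| Regularization [15], [16] | biased | depends on tuning | yes |
| **This paper** | $O(1/k)$ | $O(\sqrt\nu)$ | **yes** |

We keep the form (1), but let each variable choose its own $\epsilon$ from its present value and gradient, with the product $\epsilon\alpha$ fixed. The contributions are as follows.

1. For Lipschitz monotone problems on products of compact convex sets, we prove the last row of Table I in discrete and continuous time, with explicit constants (Theorems 2 and 3).
2. For fixed smooth convex programs with a compact primal set and a saddle point, the multipliers need no prior bound. Cost error and constraint violation are then $O(\log^2t/t)$ (Theorem 4).
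3. For optimal frequency control under Assumption 1, we obtain a dispatch guarantee independent of network size (Theorem 1). We prove a matching lower bound for neighbor-message algorithms with unlimited memory (Theorem 5).

The closest antecedents are in game theory. Brown and von Neumann [18] obtained a $1/t$ rate for a memoryless flow on symmetric matrix games. Related flows converge in monotone games on simplices [19], [20]. From these works and from regularized gap functions [21] we take the idea of applying monotonicity to velocities. Our one-step estimate follows the pattern of the extragradient analysis in [9], and projections onto cones over convex sets are studied in [22]. To our knowledge, the update rule, its accelerated discrete-time rate and its tuning-free tracking bound are new.

## II. Dynamic Models and Problem Formulation

### A. Inverter and Network Models

Consider a connected network with $n$ buses, incidence matrix $A$, and positive susceptances $B=\mathrm{diag}(B_e)$. Let $L=ABA^\top$. We use the model of [1]:

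$$m_i\dot\omega_i+\kappa_i\omega_i=u_i-d_i-(AP)_i,\qquad P=BA^\top\theta,\qquad\dot\theta=\omega.\tag{2}$$

Here $\omega_i$ is the frequency deviation, $u_i$ the power setpoint, $d_i$ the net demand, and $P$ the vector of line flows. The droop $\kappa_i$ is positive. We have $m_i>0$ at GFM buses and $m_i=0$ at GFL buses. Time is measured in control periods.

### B. Optimal Frequency Control Problem

At time $t$, the desired dispatch solves

$$\begin{aligned}c_t^*=\min_{u,\psi}\ &c(u):=\textstyle\sum_ic_i(u_i)\\ \text{s.t. }&u-d(t)=L\psi,\quad\underline P\le BA^\top\psi\le\overline P,\quad\underline u(t)\le u\le\overline u(t),\end{aligned}\tag{3}$$

where $\psi$ is a virtual phase angle.

**Assumption 1.** There are $M\ge2$ and $\nu\in[0,1]$ with the following properties.

- (a) All degrees, $B_e$, $|d_i|$, $|\underline u_i|$ and $|\overline u_i|$ are at most $M$. On $[-M,M]$, each $c_i$ is convex, $|c_i'|\le M$, and $c_i'$ is $M$-Lipschitz.
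- (b) At each time, (3) has a solution with $|\psi_i|\le M$, and balance and line multipliers of magnitude at most $M$.
- (c) The functions $d_i,\underline u_i,\overline u_i$ are $\nu$-Lipschitz in time.

Linear costs, zero capacities and nonunique optima are allowed. Define the total violation and the *per-bus dispatch error* by

$$R_t=\|u-d(t)-L\psi\|_1+\sum_e\mathrm{dist}\big((BA^\top\psi)_e,[\underline P_e,\overline P_e]\big),$$

$$E_t(u,\psi)=\frac{c(u)-c_t^*+2MR_t}{n}.$$

For $u$ within its limits, the multiplier bound gives $c(u)-c_t^*\ge-MR_t$. Hence

$$MR_t\le nE_t,\qquad|c(u)-c_t^*|\le nE_t.\tag{4}$$

## III. Distributed Control Algorithm Design

### A. Conic Projection

Let $\mathcal Z_i$ be a nonempty closed convex set, and let $\rho_i>0$. Define the cone

$$K_i(z_i)=\mathrm{cl}\,\{\gamma\,(y_i-z_i,\ \rho_i):\ y_i\in\mathcal Z_i,\ \gamma\ge0\}.$$

Given a desired step $p_i$, project $(p_i,0)$ onto this cone and write the result as $(v_i,\rho_i\gamma_i)$. We call $\Pi_i(z_i,p_i):=v_i$ the *conic projection* of $p_i$.

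For discrete time, let $K_i^1(z_i)$ be the part of the cone whose last coordinate is at most $\rho_i$. Projecting onto $K_i^1(z_i)$ instead defines $\Pi_i^1$. If $z_i\in\mathcal Z_i$, convexity gives $z_i+\Pi_i^1(z_i,p_i)\in\mathcal Z_i$.

In either case, if $\gamma_i>0$, then

$$v_i=\gamma_i\,[\mathrm{Proj}_{\mathcal Z_i}(z_i+p_i/\gamma_i)-z_i].$$

This is the right side of (1), with its rate selected by a one-dimensional convex minimization.

For a compact interval there is a closed form. Let $H_i$ be the headroom, that is, the distance from $z_i$ to the endpoint toward which $p_i$ points. Minimizing $(|p_i|-\gamma H_i)_+^2+\rho_i^2\gamma^2$ over $\gamma\in[0,1]$ gives

$$\Pi_i^1(z_i,p_i)=\mathrm{sgn}(p_i)\min\Big\{\frac{H_i^2}{H_i^2+\rho_i^2}|p_i|,\ H_i\Big\}.\tag{5}$$

A variable thus moves more readily toward its farther limit. This asymmetry damps oscillations, even in the interior, without moving any equilibrium.

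### B. Distributed Inverter Control Algorithm

Write each setpoint as

$$u_i(t)=\underline u_i(t)+x_i\,(\overline u_i(t)-\underline u_i(t)).\tag{6}$$

The controller state $z$ consists of the scalars

$$x_i\in[0,1],\quad\psi_i\in[-M,M],\quad\mu_i\in[-2M,2M],\quad\sigma_e^\pm\in[0,2M].$$

For each scalar, $\rho$ is the length of its interval. The Lagrangian of (3) is

$$\mathcal L_t=c(u)+\mu^\top(u-d(t)-L\psi)+\sigma^{+\top}(BA^\top\psi-\overline P)+\sigma^{-\top}(\underline P-BA^\top\psi).$$

Set $F_t=(\nabla_{x,\psi}\mathcal L_t,\,-\nabla_{\mu,\sigma}\mathcal L_t)$. Each line's variables are stored at one of its ends, so one exchange between neighbors suffices to evaluate $F_t$.

**Algorithm 1.** Let $\alpha=1/(12M^3)$, and start anywhere in the intervals above. At time $k=1,2,\dots$, each bus reads its own data and applies (5) to its own components:

$$\begin{aligned}z^{k-1/2}&=z^{k-1}+\Pi^1\big(z^{k-1},-\alpha F_k(z^{k-1})\big),\\ z^{k}&=z^{k-1}+\Pi^1\big(z^{k-1},-\alpha F_k(z^{k-1/2})\big).\end{aligned}\tag{7}$$

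Until the next update, it applies (6) with $x_i=x_i^k$.

**Theorem 1.** Under Assumption 1, Algorithm 1 keeps every setpoint within its current limits at all times. Moreover:

(A) There is $C_M$, depending only on $M$, such that for all $k\ge1$,

$$E_k(u(k),\psi^k)\le C_M\,(1/k+\sqrt\nu).$$

(B) For $t\ge1$, all frequency deviations and physical line overloads in (2) are at most $C'(1/t+\sqrt\nu)$. The constant $C'$ depends on $M$, the system (2) and its initial state.

(C) There is $C''$, depending only on $M$, $\min\kappa_i$, $\max\kappa_i$ and $\max m_i$, such that

$$\limsup_{T\to\infty}\frac1{nT}\int_0^T\|\omega\|^2dt\le C''\sqrt\nu.$$

The proof is in Section IV-E.

**Remark 1.** Bus $i$ obtains $d_i$ by subtracting its outgoing line flows from its inverter's measured output. It needs neither $m_i$ nor $\kappa_i$, and the update does not use $k$, $n$ or $\nu$. As in [1], the capacity limits apply to setpoints.

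## IV. Theoretical Convergence Analysis

### A. General Problem Formulation

Let $\mathcal Z=\prod_i\mathcal Z_i$, and let $\Pi$ and $\Pi^1$ act blockwise. Spaces are finite-dimensional, and unmarked norms are Euclidean.

**Assumption 2.** Each $\mathcal Z_i$ is compact and convex, with diameter at most $\rho_i$. Each $F_t$ is monotone and $\ell$-Lipschitz on $\mathcal Z$. Also, $\|F_t(z)-F_s(z)\|\le\eta|t-s|$ for all $z\in\mathcal Z$.

Put $D^2=\sum_i\rho_i^2$ and

$$\mathrm{Gap}_t(z)=\max_{y\in\mathcal Z}\langle F_t(z),z-y\rangle.$$

The gap vanishes exactly at solutions of the variational inequality. For a convex-concave Lagrangian, it bounds the duality gap over $\mathcal Z$.

### B. Main Convergence and Tracking Results

**Theorem 2.** Let Assumption 2 hold, with $\alpha>0$ and $\alpha\ell\le1/2$. For every $z^0\in\mathcal Z$, iteration (7) stays in $\mathcal Z$ and satisfies

$$\mathrm{Gap}_k(z^k)\le\frac{17D^2}{\alpha k}+5\sqrt{\frac{D^3\eta}{\alpha}},\qquad k\ge1.$$

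**Theorem 3.** Let Assumption 2 hold, and let $\alpha>0$. The flow

$$\dot z=\Pi(z,-\alpha F_t(z))\tag{8}$$

has a Lipschitz right side on $\mathcal Z$. From every $z(0)\in\mathcal Z$ it has a unique global solution in $\mathcal Z$, and

$$\mathrm{Gap}_t(z(t))\le\frac{4D^2}{\alpha t}+3\sqrt{\frac{D^3\eta}{\alpha}},\qquad t>0.$$

For $\eta=0$, compactness and continuity of the gap imply in both theorems that the distance to the solution set tends to zero.

The next result treats the general program of [1] without bounding its multipliers:

$$c^*=\min_{x\in\mathcal X}c(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0.\tag{9}$$

**Theorem 4.** Let $\mathcal X$ be a product of compact convex sets with diameters at most $\rho_i$. Let $h$ be affine, and let $c,g$ be convex with Lipschitz gradients on $\mathcal X$. Suppose the Lagrangian has a saddle point. Run (8) on its primal-dual gradient, giving each multiplier the block $\mathbb R$ or $\mathbb R_{\ge0}$ with $\rho=1$. From every initial point in $\mathcal Z$,

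$$|c(x(t))-c^*|+\|h(x(t))\|+\|g(x(t))_+\|=O(\log^2t/t).$$

The equality multipliers here remain ordinary integrators. The proof is in the Appendix.

### C. Lyapunov Function and Proof of Theorem 2

Write $K(z)=\prod_iK_i(z_i)$, and define $K^1(z)$ likewise. A desired step $p$ is lifted to $\hat p=(p_i,0)_i$, and a projected step to $\hat v=(v_i,\rho_i\gamma_i)_i$. The Lyapunov function is

$$U(z,p)=\|\mathrm{Proj}_{K(z)}\hat p\|=\max\{\langle\hat p,\hat w\rangle:\hat w\in K(z),\ \|\hat w\|\le1\}.\tag{10}$$

The equality holds for every closed convex cone. In particular, $U$ is $1$-Lipschitz in $p$.

Let $y\in\mathcal Z$, and let $I$ be a set of blocks. Testing (10) with the vector equal to $(y_i-z_i,\rho_i)$ on $I$ and zero elsewhere gives

$$\sum_{i\in I}\langle p_i,y_i-z_i\rangle\le U(z,p)\Big(\sum_{i\in I}(\|y_i-z_i\|^2+\rho_i^2)\Big)^{1/2}.\tag{11}$$

Under Assumption 2, it follows that

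$$\alpha\,\mathrm{Gap}_t(z)\le\sqrt2\,D\,U(z,-\alpha F_t(z)).\tag{12}$$

The key fact is that each step increases $1/U$ by a fixed amount.

**Lemma 1.** In the setting of Theorem 2, let one step of (7), with operator $F$, take $z$ to $z^+$. Put $U=U(z,-\alpha F(z))$ and $U_+=U(z^+,-\alpha F(z^+))$. Then $\|z^+-z\|\le U$ and

$$U_+\le\varphi(U),\qquad\varphi(s):=\frac{12Ds}{12D+s}.$$

*Proof.* Write the step as

$$p=-\alpha F(z),\quad\hat v=\mathrm{Proj}_{K^1(z)}\hat p,\qquad p'=-\alpha F(z+v),\quad\hat v'=\mathrm{Proj}_{K^1(z)}\hat p'.$$

Let $\hat v'=(v_i',\rho_i\gamma_i)_i$, so that $z^+=z+v'$ and $0\le\gamma_i\le1$. Set

$$p^+=-\alpha F(z^+),\quad\Delta=p^+-p',\quad a^2=\sum_i\rho_i^2\gamma_i^2,\quad b=\|\Delta\|.$$

We have $\|v_i'\|\le\rho_i\gamma_i$, and both $z+v$ and $z+v'$ lie in $\mathcal Z$. With $\alpha\ell\le1/2$, this gives

$$\|v'\|\le a\le D,\qquad2b\le\|v-v'\|\le D.\tag{13}$$

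*1) Lower bound on $U$.* By (10), $U^2\ge2U\|\hat v\|-\|\hat v\|^2\ge2\langle\hat p,\hat v\rangle-\|\hat v\|^2$. The projection inequality $\|\hat p-\hat v'\|^2\ge\|\hat p-\hat v\|^2+\|\hat v-\hat v'\|^2$ and (13) then give

$$U^2\ge2\langle p,v'\rangle-\|\hat v'\|^2+4b^2.$$

Monotonicity gives $\langle p,v'\rangle\ge\langle p^+,v'\rangle=\langle p',v'\rangle+\langle\Delta,v'\rangle$. Since $0\in K^1(z)$, we also have $\langle p',v'\rangle\ge\|\hat v'\|^2=\|v'\|^2+a^2$. Therefore

$$U^2\ge\|v'+\Delta\|^2+a^2+3b^2.\tag{14}$$

In particular, $\|z^+-z\|\le a\le U$.

*2) Upper bound on $U_+$.* For $y_i\in\mathcal Z_i$, the point $(y_i-z_i,\rho_i)$ lies in $K_i^1(z_i)$. The variational inequality of the projection $\hat v_i'$ at this point reads

$$\langle p_i'-v_i',\,y_i-z_i^+\rangle\le\rho_i^2\gamma_i(1-\gamma_i).$$

Define $\hat s=(v_i'+\Delta_i,\ \rho_i\gamma_i(1-\gamma_i))_i$. The last inequality says that $\langle\hat p^+,\hat w\rangle\le\langle\hat s,\hat w\rangle$ for every generator $\hat w$ of $K(z^+)$, and hence on the whole cone. By (10), $U_+\le\|\hat s\|$. Since $(1-\gamma_i)^2\le1-\gamma_i$,

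$$U_+^2\le\|v'+\Delta\|^2+a^2-\sum_i\rho_i^2\gamma_i^3.\tag{15}$$

*3) Cubic decrease.* Jensen's inequality with weights $\rho_i^2/D^2$ gives $\sum_i\rho_i^2\gamma_i^3\ge a^3/D$. By (13), $3b^2\ge6b^3/D$. Subtracting (15) from (14) yields

$$U^2-U_+^2\ge(a^3+6b^3)/D.$$

By (13) and (15), $U_+\le\sqrt2a+b\le2D$. Hölder's inequality gives

$$(\sqrt2a+b)^3\le(2^{3/4}+6^{-1/2})^2(a^3+6b^3)\le4.4\,(a^3+6b^3).$$

Hence $U_+\le U(1+\tau/4.4)^{-1/2}$, where $\tau=U_+/D\in[0,2]$. The factor is convex in $\tau$, equals $1$ at $0$, and is below $5/6$ at $2$. It is therefore at most $1-\tau/12$. The inequality $U_+\le U(1-U_+/(12D))$ rearranges to the claim. ∎

*Proof of Theorem 2.* Put $W_k=U(z^k,-\alpha F_k(z^k))$, $\delta=\alpha\eta$ and $w=\sqrt{12D\delta}$. Lemma 1 and the Lipschitz property of $U$ give $W_1\le12D$ and $W_{k+1}\le\varphi(W_k+\delta)$.

The function $\varphi$ is increasing and subadditive. Direct substitution gives $\varphi(w+\delta)\le w$ and $\varphi(12D/k)=12D/(k+1)$. By induction,

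$$W_k\le12D/k+\sqrt{12D\alpha\eta}.\tag{16}$$

Now apply (12). ∎

### D. Proof of Theorem 3

**Lemma 2.** Let the blocks be closed and convex, and let $\hat v=\mathrm{Proj}_{K(z)}\hat p$. Then $\hat v$ is locally Lipschitz in $(z,p)$, and $V=U^2/2$ is continuously differentiable with

$$\nabla_pV=v,\qquad\nabla_{z_i}V=-\gamma_i(p_i-v_i).$$

Moreover, for all $y_i\in\mathcal Z_i$,

$$\langle p_i-v_i,v_i\rangle=\rho_i^2\gamma_i^2,\qquad\langle p_i-v_i,y_i-z_i\rangle\le\rho_i^2\gamma_i.\tag{17}$$

*Proof.* Work in one block. We have $K(z)=T_zK(0)$ for the invertible linear map $T_z(x,s)=(x-sz/\rho,\,s)$. Thus

$$V(z,p)=\max_{\xi\in K(0)}\ \langle\hat p,T_z\xi\rangle-\tfrac12\|T_z\xi\|^2.$$

The feasible set is fixed. The objective is a quadratic with smooth coefficients, and it is strongly concave locally uniformly in $z$. Its unique maximizer is therefore locally Lipschitz, and Danskin's theorem gives the gradients. Finally, $\hat p-\hat v$ is orthogonal to $\hat v$ and lies in the polar cone, which is (17). ∎

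Lemma 2 gives the Lipschitz property of (8). Its velocity lies in the tangent cone of $\mathcal Z$, so Nagumo's theorem and compactness give a unique global solution in $\mathcal Z$.

Let $p(t)=-\alpha F_t(z(t))$. Applying monotonicity to difference quotients gives $\langle\dot p,\dot z\rangle\le\alpha\eta\|\dot z\|\le\alpha\eta U$ almost everywhere. Lemma 2 then yields

$$\tfrac12\tfrac{d}{dt}U^2\le\alpha\eta U-\sum_i\rho_i^2\gamma_i^3.\tag{18}$$

This computation does not use boundedness of the blocks.

Under Assumption 2, $U^2\le2\sum_i\rho_i^2\gamma_i^2$. By Jensen's inequality, the sum in (18) is at least $U^3/(2\sqrt2D)$. Hence, almost everywhere on $\{U>0\}$,

$$\dot U\le\alpha\eta-U^2/(2\sqrt2D).$$

The function $2\sqrt2D/t+(2\sqrt2D\alpha\eta)^{1/2}$ is a supersolution that diverges as $t\downarrow0$, so it bounds $U$. Inequality (12) completes the proof. ∎

### E. Proof of Theorem 1

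The capacity limits hold by (6). Below, $C$ denotes constants depending only on $M$.

*(A)* The Lagrangian is convex in $(x,\psi)$ and affine in the multipliers, so $F_t$ is monotone. The componentwise Lipschitz constants of $F_t$ are dominated by a symmetric matrix. Its rows for $x_i,\psi_i,\mu_i,\sigma_e^\pm$ have sums at most $4M^3+2M$, $4M^2$, $2M^2+2M$ and $2M$, respectively. Thus we may take $\ell=6M^3$.

Per unit time, the $x_i$ component of $F_t(z)$ changes by at most $8M^2\nu$, and the $\mu_i$ component by at most $2\nu$. The other components do not change. There are at most $Mn/2$ lines, so Assumption 2 holds with

$$D^2\le25M^3n,\qquad\eta=9M^2\nu\sqrt n.$$

Maximizing $\mathcal L_k$ over the multiplier intervals gives $c(u)+2MR_k$. Minimizing it over the primal intervals gives at most $c_k^*$, by Assumption 1(b). Hence $nE_k\le\mathrm{Gap}_k(z^k)$, and Theorem 2 proves (A).

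*(B)* Interpolate $\psi^k$ linearly, and put $r=u-d-L\psi$ and $\varepsilon(t)=1/t+\sqrt\nu$. Lemma 1 gives $\|z^{k+1}-z^k\|\le W_k+\alpha\eta$. Together with (4), (16) and (A), this shows that for $t\ge1$,

$$\|\dot\psi\|\le C\sqrt n\,\varepsilon,\qquad\|r\|_1\le R_t\le Cn\varepsilon,\qquad\|r\|_\infty\le C.\tag{19}$$

Let $\chi=P-BA^\top\psi$, and regard $m,\kappa$ as diagonal matrices. Then

$$m\dot\omega+\kappa\omega=r-A\chi,\qquad\dot\chi=BA^\top(\omega-\dot\psi),\qquad\chi\in\mathrm{range}(BA^\top).\tag{20}$$

Eliminating the GFL frequencies leaves a linear differential equation with inputs $r$ and $\dot\psi$. With zero inputs, $\frac12\omega^\top m\omega+\frac12\chi^\top B^{-1}\chi$ has derivative $-\omega^\top\kappa\omega$. If $\omega\equiv0$, then $A\chi=0$, and the range condition forces $\chi=0$.

By LaSalle's principle and linearity, (20) is exponentially stable. So (19) gives $\|\omega\|+\|\chi\|=O(\varepsilon(t))$. Every physical overload is at most $R_t+\|\chi\|$, which proves (B).

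*(C)* The transfer matrices from $r$ and $\dot\psi$ to $\omega$ are

$$G_1=(ms+\kappa+L/s)^{-1},\qquad G_2=G_1L/s=I-G_1(ms+\kappa).$$

For imaginary $s\ne0$, the Hermitian part of $G_1^{-1}$ is $\kappa$, so $\|G_1\|\le1/\min\kappa_i$. Bound $G_2$ by its first expression for $|s|\ge1$, using $\|L\|\le2M^2$, and by its second for $|s|\le1$. Both $L^2$ gains are thus bounded in terms of the stated quantities. By (19), $\|r\|^2+\|\dot\psi\|^2\le Cn\varepsilon$. The initial state contributes only finite energy, and (C) follows. ∎

## V. Lower Bounds

### A. Limits of Neighbor Communication

In each period of a *neighbor-message algorithm*, every bus reads its own demand and limits. It then exchanges two rounds of arbitrary messages with its neighbors and outputs a setpoint within its limits. Buses may have unlimited memory, clocks and shared randomness. They may know $\nu$, the network, the costs and the line limits. They have no other information about remote demands. In particular, inference from physical transients is outside this class.

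Algorithm 1 belongs to the class, and its order cannot be improved there.

**Theorem 5.** Fix a neighbor-message algorithm, $M\ge2$, $\nu\in[0,1]$ and $k\ge1$. There is an instance on a ring, satisfying Assumption 1, for which

$$\mathbb E\,\min_\psi E_k(u(k),\psi)\ge\tfrac1{12}(1/k+\sqrt\nu).$$

*Proof.* Let $T=\min\{k,\lceil\nu^{-1/2}\rceil\}$, with $T=k$ if $\nu=0$. Then $1/T\ge(1/k+\sqrt\nu)/3$.

Take a ring of $8T$ buses with unit susceptances and zero costs, and write $f_i=\psi_i-\psi_{i+1}$. Require $f_i=0$ for even $i$, as for a tie line with a fixed schedule, and $|f_i|\le1$ for odd $i$. Buses $1,\dots,2T$ have setpoint range $[-1,1]$, and all others have range $\{0\}$.

The demand is $d_i=(-1)^ia(t)$ for $4T<i\le6T$, and zero elsewhere. Consider the two instances with $a(k)=\pm1/T$. If $T=k$, keep $a$ constant. Otherwise, let $a$ vanish until time $k-T$, ramp linearly until time $k$, and then stay constant. Its slope has magnitude $T^{-2}\le\nu$.

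Both instances are feasible at all times. Put flow $a$ on the $T$ odd lines of the demand arc and $-a$ on the $T$ odd lines of the inverter arc. These flows sum to zero, so they come from angles, whose spread is at most $1$. Zero multipliers are optimal, and Assumption 1 holds.

The two arcs are $2T+1$ hops apart. Up to time $k$, the readings of the two instances differ only in the last $T$ periods. Therefore $S=\sum_{i\text{ odd}}u_i(k)$ has the same distribution in both.

For any $\psi$, sum $r=u-d-L\psi$ over the odd buses and use $\sum_if_i=0$. This gives

$$\sum_{i\text{ odd}}r_i=S\pm1+2\sum_{i\text{ even}}f_i.$$

Thus $2R_k\ge|S\pm1|$. For at least one sign, $\mathbb E|S\pm1|\ge1$. That instance has expected error at least $M/(8T)\ge1/(4T)$. ∎

### B. Limits of Smooth Update Rules

The conic projection generally has a kink at $p_i=0$. A memoryless componentwise flow needs some such nonsmoothness to reach the rate in Theorem 3.

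**Proposition 1.** Let $J$ be an open interval. Let $\phi_1,\phi_2$ be $C^3$ near $J\times\{0\}$, with $\phi_i(s,0)=0$. There is $z^*\in J^2$ with the following property. For $F(z)=(z_2-z_2^*,\,z_1^*-z_1)$, the flow $\dot z_i=\phi_i(z_i,F_i(z))$ admits no bound $\|z(t)-z^*\|\le Ct^{-\beta}$ with $\beta>1/2$ that is uniform over initial points near $z^*$.

*Proof.* Write $\phi_i(s,w)=a_i(s)w+w^2b_i(s,w)$ with $b_i\in C^1$. Choose $z_i^*$ so that, near it, $a_i$ either never vanishes or vanishes identically. Put $e_i=|a_i|$ in the first case and $e_i=1$ in the second.

Since $F_i$ does not depend on $z_i$, the divergence with respect to the measure $dz/(e_1e_2)$ is

$$\sum_ie_iF_i^2\,\partial_s(b_i/e_i)=O(\|z-z^*\|^2).$$

Under the supposed bound, trajectories from a small disc stay near $z^*$, and this divergence has a uniformly bounded time integral along them. The measure of the disc's image is then bounded away from zero while its diameter tends to zero. This is a contradiction. ∎

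**Remark 2.** Ordinary extragradient with a fixed step $\alpha$ does not attain square-root tracking. On the unit disc in $\mathbb C$, take $F_k(z)=\mathrm isz-b_k$ with $s>0$ small. While the projections are inactive, a step multiplies the residual by $\zeta=1-\mathrm i\alpha s-\alpha^2s^2$, and $1-|\zeta|=\Theta(s^2)$. Put

$$e=\zeta/|\zeta|,\qquad w_k=\tfrac s2e^k,\qquad b_k=(1-|\zeta|^{-1})\,w_k/(e-1).$$

Then $z^k=(w_k+b_k)/(\mathrm is)$ is a trajectory with residual $w_k$ and $|z^k|=\frac12+O(s)$. Its gap is $\Theta(s)$ at every step, while the drift is $\Theta(s^3)$.

## VI. Conclusion

Changing the projection makes memoryless primal-dual dynamics converge on smooth, bounded convex problems. The same change gives a constant-step method with the optimal last-iterate order and a square-root tracking bound. For line-constrained inverter dispatch under Assumption 1, the best worst-case per-bus error of neighbor-message algorithms is $\Theta(1/k+\sqrt\nu)$, and a time-invariant controller attains it.

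Three limitations remain. First, when the optimum is not unique, we prove convergence to the optimal set rather than to one point. Second, the rates are worst-case guarantees: rule (5) approaches a binding limit only at rate $1/k$, so other methods can be faster on well-conditioned instances. Third, the physical results use the linearized lossless model, and the bound on actual line flows is not uniform in network size.

## Appendix: Proof of Theorem 4

Let $y$ collect the $q$ multipliers. We assume $q\ge1$, since otherwise Theorem 3 applies. Fix a saddle point $(x^*,y^*)$ of the Lagrangian $\mathcal L$, and put $\Lambda^2=\|y-y^*\|^2+q$. Let $D^2$ sum $\rho_i^2$ over the primal blocks only. Split $U^2=U_x^2+U_y^2$ by blocks. Constants $C$ may depend on the problem, $\alpha$ and the initial point.

Inequality (18), with Jensen's inequality on the primal blocks, gives

$$\tfrac d{dt}U^2\le-U_x^3/(\sqrt2D).\tag{21}$$

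In particular, $\|\dot z\|\le U(0)$ and the solution is global. By (17), $\langle p_i,v_i\rangle=\|\hat v_i\|^2$, so

$$\alpha\dot{\mathcal L}=U_y^2-U_x^2.\tag{22}$$

We have $\mathcal L(x^*,y)\le c^*\le\mathcal L(x,y^*)$. Convexity in $x$, affinity in $y$ and (11) therefore give

$$-\Lambda U\le\langle p_y,y-y^*\rangle\le\alpha(\mathcal L-c^*)\le\sqrt2DU.\tag{23}$$

By (17) and (23),

$$\tfrac12\tfrac d{dt}\Lambda^2=\langle p_y,y-y^*\rangle+\langle p_y-v_y,y^*-y\rangle\le(\sqrt2D+\sqrt q)\,U.\tag{24}$$

For equalities and violated inequalities, $v_i=p_i$. Hence $\alpha\|(h,g_+)\|\le U$, and the saddle inequality gives $c-c^*\ge-CU$. Also,

$$\alpha(c-c^*)=\alpha(\mathcal L-c^*)+\langle p_y,0-y\rangle\le C\Lambda U$$

by (11) and (23). It remains to bound $\Lambda U$, and we may assume $U(0)>0$.

Let $t_j$ be the first time at which $U=U_j:=2^{-j}U(0)$, and put $\Lambda_j=\Lambda(t_j)$. Suppose $t_j<\infty$, and take any finite $T\le t_{j+1}-t_j$. By (21) and Hölder's inequality,

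$$\int_{t_j}^{t_j+T}U_x^2\,dt\le T^{1/3}(\sqrt2DU_j^2)^{2/3}.$$

Integrate $U^2=2U_x^2+\alpha\dot{\mathcal L}$, which is (22), and apply (23) at both endpoints:

$$TU_j^2/4\le2T^{1/3}(\sqrt2DU_j^2)^{2/3}+(\sqrt2D+\Lambda_j)U_j.$$

With $s=TU_j$, this gives $s\le Cs^{1/3}+C\Lambda_j$. Since $\Lambda_j\ge1$, we obtain $s\le C\Lambda_j$. Thus $t_{j+1}$ is finite, and $(t_{j+1}-t_j)U_j\le C\Lambda_j$.

By (24), $\Lambda^2\le\Lambda_j^2+C\Lambda_j$ on $[t_j,t_{j+1}]$. Hence $\Lambda\le C(j+1)$ there. On this interval,

$$\Lambda U\le C(j+1)2^{-j},\qquad t\le C(j+1)2^j.$$

Take $t\ge2$. If $2^j\le t^2$, these bounds give $\Lambda U\le C\log^2t/t$. Otherwise, $\Lambda U\le C2^{-j/2}\le C/t$. ∎

## References

[1] X. Wang and X. Chen, "Distributed coordination of grid-forming and grid-following inverters for optimal frequency control in power systems," arXiv:2411.12682.

[2] C. Zhao, U. Topcu, N. Li, and S. Low, "Design and stability of load-side primary frequency control in power systems," *IEEE Trans. Autom. Control*, 2014.

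[3] E. Mallada, C. Zhao, and S. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, 2017.

[4] X. Chen, C. Zhao, and N. Li, "Distributed automatic load frequency control with optimality in power systems," *IEEE Trans. Control Netw. Syst.*, 2021.

[5] X.-B. Gao, "Exponential stability of globally projected dynamic systems," *IEEE Trans. Neural Netw.*, 2003.

[6] A. Hauswirth, L. Ortmann, S. Bolognani, and F. Dörfler, "Limit behavior and the role of augmentation in projected saddle flows for convex optimization," arXiv:2010.09496.

[7] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, 1976.

[8] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar, "Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems," *COLT*, 2020.

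[9] Y. Cai, A. Oikonomou, and W. Zheng, "Finite-time last-iterate convergence for learning in multi-player games," *NeurIPS*, 2022.

[10] A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optim.*, 2004.

[11] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm," *ICML*, 2021.

[12] Y. Cai and W. Zheng, "Doubly optimal no-regret learning in monotone games," *ICML*, 2023.

[13] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, 2021.

[14] J. J. Suh, J. Park, and E. K. Ryu, "Continuous-time analysis of anchor acceleration," *NeurIPS*, 2023.

[15] A. Bernstein, E. Dall'Anese, and A. Simonetto, "Online primal-dual methods with measurement feedback for time-varying convex optimization," *IEEE Trans. Signal Process.*, 2019.

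[16] G. Bianchin, J. Cortés, J. I. Poveda, and E. Dall'Anese, "Time-varying optimization of LTI systems via projected primal-dual gradient flows," *IEEE Trans. Control Netw. Syst.*, 2022.

[17] A. Simonetto, "Time-varying convex optimization via time-varying averaged operators," arXiv preprint, 2017.

[18] G. W. Brown and J. von Neumann, "Solutions of games by differential equations," in *Contributions to the Theory of Games I*, 1950.

[19] M. J. Smith, "The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov," *Transp. Sci.*, 1984.

[20] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Econ. Theory*, 2009.

[21] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Math. Program.*, 1992.

[22] H. H. Bauschke, T. Bendit, and H. Wang, "The homogenization cone: Polar cone and projection," *Set-Valued Var. Anal.*, 2023.
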